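\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathbb H}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\mes}{\operatorname{mes}}

\title{A Criterion for the Existence of Null-Controllable States for the Heat
Equation with Variable Coefficients on a Half-Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the paper, the initial states that can be steered to the origin are studied
for the system $w_t=\frac1\rho(kw_x)_x+\gamma w$, $(kw_x)|_{x=0}=u$, $x>0$,
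$t\in(0,T)$. The coefficients are real and independent of time, $\rho,k>0$, the
functions $\rho$, $1/k$, $\rho\gamma$ are locally integrable, and the associated
Sturm--Liouville operator is bounded below. It is proved that either only the
zero state is null-controllable, whatever $T$ is, or the null-controllable states
are dense for every $T>0$. A necessary and sufficient condition separating the two
cases is found. If $\rho$, $k$, $1/\rho$, $1/k$ are bounded and $\gamma$ is bounded
above, the condition is reduced to an explicit integral test. For such $\rho$, $k$
and a nonincreasing $\gamma\le0$, the first case occurs iff
$\int_0^\infty(1-\gamma)^{-1/2}dx=\infty$. Examples show that the spectrum of the
operator does not determine which case occurs.

\medskip
\noindent\emph{Key words:} heat equation, null-controllability, approximate
controllability, spectral measure
\end{abstract}

\section{Introduction}

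The heat equation on a half-axis is known to lack null-controllability in a very
strong sense: no nonzero square integrable state can be steered to the origin by a
boundary control (see \cite{MZ,DE,FKh1,KO}). This property persists under bounded
lower order terms, by the backward uniqueness theorem of Escauriaza, Seregin, and
\v Sver\'ak \cite{ESS}; a version with variable Lipschitz leading coefficients is
given in \cite{WZ}. Dard\'e and Ervedoza \cite{DE} established it for quadratic
potentials. On the other hand, for controls distributed over a half-line, the
potentials $x^{2p}$, $p\ge2$, are known to behave differently from $x^2$ (see
\cite{DM}). A short survey of what is known about the set of null-controllable
states of a system which is not null-controllable can be found in \cite{HK}. To
our knowledge, no necessary and sufficient condition on the coefficients has been
available.

We consider the control system
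\begin{align}
&w_t=\frac1\rho(kw_x)_x+\gamma w,&&x\in(0,+\infty),\ t\in(0,T),\label{eq}\\
&(kw_x)|_{x=0}=u,&&t\in(0,T),\label{bc}\\
&w(\cdot,0)=w^0,&&x\in(0,+\infty),\label{ic}
\end{align}
whose coefficients are real measurable functions of $x$ such that
\begin{equation}\label{coef}
\rho>0,\ k>0\ \text{a.e.},\qquad \rho,\ 1/k,\ \rho\gamma\in L^1(0,X)
\quad\text{for all }X>0.
\end{equation}
The only other standing assumption is that the Sturm--Liouville operator of the
system is bounded below, which is needed for the uncontrolled problem to be well
posed.

Our starting point is the paper \cite{FKh} by Fardigola and Khalina. There the
positive functions $\rho$ and $k$ satisfy
\begin{equation}\label{smooth}
\begin{gathered}
\rho,k\in C^1[0,+\infty),\quad \rho k\in C^2[0,+\infty),\quad(\rho k)'(0)=0,\\
\sigma(x):=\int_0^x\sqrt{\rho/k}\,dy\to+\infty\quad\text{as }x\to+\infty,
\end{gathered}
\end{equation}
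and the potential
\begin{equation}\label{r}
r=b''/b-\gamma\circ\sigma^{-1},\qquad\text{where }
b=\sqrt[4]{\rho k}\circ\sigma^{-1},
\end{equation}
is bounded, belongs to $C^1$, and satisfies $\int_0^\infty y|r(y)|\,dy<\infty$.
(The control in \cite{FKh} differs from ours by a constant factor.) Under these
assumptions, it is shown in \cite{FKh} that only the zero state is
null-controllable and that the system is approximately controllable.

In the present paper, all the coefficients for which the first of these
conclusions holds are found. Theorem \ref{main} states that the set of
null-controllable states is either trivial for all $T$ or dense for all $T$, and
it separates the two cases by a series which counts zeros of solutions of the
Sturm--Liouville equation. If $\rho$ and $k$ are measurable and lie between two
positive constants, and the positive part of $\gamma$ is uniformly locally
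integrable, then Theorem \ref{explicit} makes the criterion explicit: only the
zero state is null-controllable iff
\begin{equation}\label{test}
\int_0^\infty\frac{dx}{x+m(x)+\left(\int_0^xm(y)\,dy\right)^{1/2}}=\infty.
\end{equation}
Here $m$ is Otelbaev's averaged version of $\sqrt{1+\gamma_-}$, defined in
\eqref{m}, and $\gamma_\pm=\max\{\pm\gamma,0\}$. The same test, with $r_+$ in place
of $\gamma_-$, applies under \eqref{smooth} whenever $r$ is bounded below
(Corollary \ref{liouv}). Thus the decay of the potential in \cite{FKh}, and its
quadratic form in the real case of \cite{DE}, can be replaced by a bound
$-C\le r(y)\le C(1+y^2)\ln^2(2+y)$, in which the power of the logarithm cannot be
raised. Approximate controllability needs nothing beyond the standing assumptions
(Theorem \ref{appr}); this is obtained by a classical argument going back to
Fattorini \cite{Fa}. Time-dependent terms as in \cite{ESS,WZ} and the imaginary
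potentials of \cite{DE} are not treated here.

The method of \cite{FKh} is to carry the system into the one with constant
coefficients by a transformation operator. Such a reduction preserves the absence
of null-controllable states, so it cannot be available for all the coefficients we
consider. We use the spectral measure $\mu$ instead. As in \cite{DE}, the problem
becomes a question about entire functions: does $L^2(\mu)$ contain the Laplace
transform of a nonzero control? For a discrete spectrum, the role of the M\"untz
series $\sum1/\lambda_j$ in such questions is classical (see \cite{FR,MZ}). We show
that in general the answer is positive iff $\mu$ is concentrated near a sequence
with a convergent M\"untz series, up to an exponentially small error
(Definition \ref{sparse}). The main step is to read this property off the
differential equation. For each frequency $s$ we cut the half-axis at the point
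where a solution has grown to the size $e^{\tau s}$, and we count the eigenvalues
of the truncated problem that are comparable with $s$.

Section \ref{s2} contains the statements. The general criterion is proved in
Section \ref{s3}, and the integral test in Section \ref{s4}. Section \ref{s5} is
devoted to examples.

\section{Spaces, the spectral transform and main results}\label{s2}

Let $\HH^0$ be the space $L^2((0,+\infty),\rho\,dx)$ with the norm $\|\cdot\|$, and
let $\|\cdot\|_J$ be the norm of $L^2(J,\rho\,dx)$. Put
$\ell f=-\frac1\rho(kf')'-\gamma f$. By $A$, denote the self-adjoint realization of
$\ell$ in $\HH^0$ with the condition $(kf')(0)=0$. In the limit circle case, any
self-adjoint condition at $+\infty$ is added. We assume that $A$ is bounded below.
Multiplying $w$ and $u$ by $e^{-ct}$ replaces $\gamma$ by $\gamma-c$ and changes no
controllability property. So, unless otherwise stated, we normalize $\gamma$ so that
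\begin{equation}\label{norm}
A\ge1.
\end{equation}
Let $\HH^1$ be the domain of $A^{1/2}$ with the norm $\|A^{1/2}f\|$, and let
$\HH^{-1}$ be its dual with respect to $\HH^0$. Under the assumptions of
\cite{FKh}, even extension identifies $\HH^1$ with the state space
$\widehat{\HH}^1$ used there.

Let $\varphi(\cdot,\lambda)$ be the solution of $\ell\varphi=\lambda\varphi$ with
$\varphi(0,\lambda)=1$, $(k\varphi')(0,\lambda)=0$, and let
$\varphi_0=\varphi(\cdot,0)$. Let $\mathcal C$ be the set of absolutely continuous
functions $f$ on $[0,+\infty)$ with bounded support and $\sqrt kf'\in L^2$. We use
the following standard facts (see, e.g., \cite{We,Ze}).

\begin{itemize}
\item[(A)] There is a locally finite measure $\mu$ on $[1,+\infty)$ such that the
transform $\widehat f(\lambda)=\int_0^\infty f(x)\varphi(x,\lambda)\rho(x)\,dx$,
defined first for $f$ with bounded support, extends to a unitary map of $\HH^0$
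onto $L^2(\mu)$ and turns $A$ into multiplication by $\lambda$. Hence it
identifies $\HH^p$ with $L^2(\lambda^pd\mu)$, $p=-1,0,1$.

\item[(B)] The operator $A^{-1}$ has the kernel
$G(x,y)=\varphi_0(\min\{x,y\})\psi(\max\{x,y\})$, where $\psi\in\HH^0$ is a real
solution of $\ell\psi=0$ with $k(\varphi_0'\psi-\varphi_0\psi')=1$.

\item[(C)] We have $\mathcal C\subset\HH^1$ and
$\|A^{1/2}f\|^2=\fa[f]:=\int_0^\infty(k|f'|^2-\rho\gamma|f|^2)\,dx$ for
$f\in\mathcal C$. In the limit point case, $\mathcal C$ is dense in $\HH^1$.

\item[(D)] For $x>0$, the problem $\ell f=\lambda f$ on $(0,x)$,
$(kf')(0)=f(x)=0$, has simple eigenvalues $\lambda_1(x)<\lambda_2(x)<\cdots$. They
are the zeros of $\varphi(x,\cdot)$, which is an entire function of order at most
$1/2$ with simple zeros.
\end{itemize}
By (C) and \eqref{norm}, $\lambda_1(x)\ge1$. Therefore $\varphi_0>0$, and
Hadamard's theorem gives
\[
\Pi_x(\lambda):=\frac{\varphi(x,\lambda)}{\varphi_0(x)}
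=\prod_{j}\left(1-\frac\lambda{\lambda_j(x)}\right),\qquad
\sum_j\frac1{\lambda_j(x)}<\infty.
\]

By Lemma \ref{green} below, the evaluation $\delta_0$ at the origin belongs to
$\HH^{-1}$, and $\widehat\delta_0=1$. For $w^0\in\HH^0$ and $u\in L^2(0,T)$, system
\eqref{eq}--\eqref{ic} is understood in the usual weak form $w_t=-Aw-u\delta_0$,
$w(\cdot,0)=w^0$. Its unique solution in $L^2(0,T;\HH^1)\cap H^1(0,T;\HH^{-1})$ is
given by
\begin{equation}\label{sol}
\widehat w(\lambda,t)=e^{-\lambda t}\widehat{w^0}(\lambda)
-\int_0^te^{-\lambda(t-\xi)}u(\xi)\,d\xi.
\end{equation}
If $w^0\in\HH^1$ and $u\in L^\infty(0,T)$, as in \cite{FKh}, then
$w\in C([0,T];\HH^1)$, because the last integral is $O(1/\lambda)$ and
$\int\lambda^{-1}d\mu<\infty$.

\subsection{Main results}

\begin{definition}
A state $w^0\in\HH^0$ is \emph{null-controllable} in time $T$ if $w(\cdot,T)=0$ for
some $u\in L^2(0,T)$.
\end{definition}

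\begin{definition}
System \eqref{eq}--\eqref{ic} is \emph{rigid} if, for every $T>0$, only $w^0=0$ is
null-controllable in time $T$. It is \emph{densely null-controllable} if, for
every $T>0$, the states $w^0\in\HH^1$ that are steered to $0$ in time $T$ by
controls $u\in C_0^\infty(0,T)$ are dense in $\HH^1$ (and hence in $\HH^0$).
\end{definition}

For $x\ge1$ and $s\ge0$, put
\begin{equation}\label{NS}
N(x,s)=\#\{j\mid\lambda_j(x)\le s\},\qquad
S(x,s)=\ln\left(\frac{\varphi(x,-s)}{\varphi_0(x)}\,
\frac{\|\varphi_0\|_{(0,x)}}{\|\varphi_0\|_{(0,1)}}\right).
\end{equation}
By Sturm's theorem, $N(x,s)$ is the number of zeros of $\varphi(\cdot,s)$ in
$(0,x]$. The function $S(x,s)$ equals $\ln\|\varphi(\cdot,-s)\|_{(0,x)}$ up to
$O(\ln(2+s))$, uniformly in $x$ (Lemma \ref{gauge}). For $\tau>0$ and
$n\in\mathbb N$, put
\[
\nu_n(\tau)=\sup\left\{N(x,2^n)-N(x,2^{n-1})\mid
x\ge1,\ S(x,2^n)\le\tau2^n\right\},\qquad\sup\emptyset=0.
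\]

\begin{theorem}\label{main}
Let \eqref{coef} and \eqref{norm} hold. Consider the series
\begin{equation}\label{series}
\sum_{n=1}^\infty2^{-n}\nu_n(\tau).
\end{equation}
\begin{itemize}
\item[\upshape(i)] If it diverges for every $\tau>0$, then system
\eqref{eq}--\eqref{ic} is rigid.
\item[\upshape(ii)] If it converges for some $\tau>0$, then the system is densely
null-controllable.
\end{itemize}
\end{theorem}

To state the integral test, put $Q(x)=1+\gamma_-(|x|)$, $x\in\mathbb R$, and let
$m(x)$ be the unique positive number such that
\begin{equation}\label{m}
\int_{x-1/m(x)}^{x+1/m(x)}Q(y)\,dy=m(x).
\end{equation}
Thus $m(x)^2/2$ is the mean value of $Q$ over the interval of integration. In
particular, $m\ge\sqrt2$. In the next three statements, normalization \eqref{norm}
is not imposed, and $A$ is automatically bounded below.

\begin{theorem}\label{explicit}
Let \eqref{coef} hold, let $\rho,k,1/\rho,1/k\in L^\infty(0,+\infty)$, and let
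$\sup_{x\ge0}\int_x^{x+1}\gamma_+\,dy<\infty$. If \eqref{test} holds, then system
\eqref{eq}--\eqref{ic} is rigid. Otherwise, it is densely null-controllable.
\end{theorem}

\begin{corollary}\label{simple}
Let the assumptions of Theorem \ref{explicit} hold.
\begin{itemize}
\item[\upshape(i)] If
$\int_1^\infty\left(\frac1x\int_0^xQ\,dy\right)^{-1/2}dx=\infty$, then the system
is rigid.
\item[\upshape(ii)] If $\int_0^\infty Q^{-1/2}dx<\infty$, then it is densely
null-controllable.
\end{itemize}
In particular, if $\gamma_-$ is nondecreasing, then the system is rigid iff
$\int_0^\infty Q^{-1/2}dx=\infty$.
\end{corollary}

\begin{corollary}\label{liouv}
Let \eqref{coef} and \eqref{smooth} hold with $\rho,k>0$ on $[0,+\infty)$, and let
the potential \eqref{r} be bounded below. Then the conclusions of Theorem
\ref{explicit} and Corollary \ref{simple} hold with $r_+$ in place of $\gamma_-$.
\end{corollary}

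\begin{theorem}\label{appr}
Let \eqref{coef} and \eqref{norm} hold, $T>0$, and $w^0\in\HH^1$. Then the end
states $w(\cdot,T)$ produced by the controls $u\in C_0^\infty(0,T)$ are dense in
$\HH^1$.
\end{theorem}

The two main theorems of \cite{FKh} are contained in Corollary \ref{liouv} (with a
bounded $r$) and Theorem \ref{appr}.

\section{The spectral measure and its application to the control system}\label{s3}

In this section, \eqref{coef} and \eqref{norm} are assumed. The letters $c$ and $C$
stand for positive constants that may change from line to line. We begin with two
lemmas on the Sturm--Liouville equation.

\begin{lemma}\label{green}
For each $x\ge0$, there is $\delta_x\in\HH^{-1}$ which acts on $\mathcal C$ as
evaluation at $x$ and satisfies $\widehat\delta_x=\varphi(x,\cdot)$ and
$\|\delta_x\|_{\HH^{-1}}^2=G(x,x)$. Moreover, $\psi>0$ and
\begin{equation}\label{key}
\int\Pi_x(\lambda)^2\,\frac{d\mu(\lambda)}\lambda=\frac{\psi(x)}{\varphi_0(x)}
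\le\frac1{\|\varphi_0\|_{(0,x)}^2},\qquad x>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $f_h$ be the indicator of $[x,x+h]$ divided by $\int_x^{x+h}\rho\,dy$. Since
$G$ is continuous, $(A^{-1}f_h,f_{h'})\to G(x,x)$ as $h,h'\to0$. Hence $f_h$
converges in $\HH^{-1}$ to an element $\delta_x$ whose squared norm is $G(x,x)$. It
acts on $\mathcal C$ as evaluation at $x$, so it is nonzero, and $\psi(x)>0$. Also,
$\widehat f_h\to\varphi(x,\cdot)$ pointwise. This gives the formula for
$\widehat\delta_x$ and the equality in \eqref{key}.

By (B),
\begin{equation}\label{wr}
(\psi/\varphi_0)'=-1/(k\varphi_0^2)<0.
\end{equation}
Therefore $G(y,z)\ge\varphi_0(y)\varphi_0(z)\psi(x)/\varphi_0(x)$ for $y,z\le x$.
Let $f=\varphi_0$ on $(0,x)$ and $f=0$ elsewhere. Then
$\|f\|^2\ge(A^{-1}f,f)\ge\|f\|^4\psi(x)/\varphi_0(x)$, which is the inequality in
\eqref{key}.
\end{proof}

\begin{lemma}\label{gauge}
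The function $S$ is continuous and nonnegative, it increases in $s$, and
$S(1,s)=o(s)$ as $s\to\infty$. For $x\ge1$, $s\ge0$, $a\ge1$, and complex
$|\lambda|\le s$, we have
\begin{gather}
S(x,as)\le aS(x,s),\qquad N(x,s)\ln2\le S(x,s),\label{conc}\\
\|\varphi(\cdot,\lambda)\|_{(0,x)}\le C_0e^{S(x,s)}
\le(1+s)\|\varphi(\cdot,-s)\|_{(0,x)},\qquad C_0=\|\varphi_0\|_{(0,1)}.\label{size}
\end{gather}
\end{lemma}

\begin{proof}
Continuity is clear from \eqref{NS}. The other assertions, except \eqref{size},
follow from
\begin{equation}\label{Ssum}
S(x,s)=S(x,0)+\sum_j\ln\big(1+s/\lambda_j(x)\big),\qquad S(x,0)\ge0.
\end{equation}
Let $e_j$ be real orthonormal eigenfunctions of the problem in (D), and write
$\lambda_j=\lambda_j(x)$. Green's formula gives
\[
\int_0^x\varphi(y,\lambda)e_j(y)\rho(y)\,dy
=\frac{\varphi(x,\lambda)(ke_j')(x)}{\lambda-\lambda_j}
=b_j\prod_{i\ne j}\left(1-\frac\lambda{\lambda_i}\right)
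\]
with real constants $b_j$. By Parseval's identity,
$\|\varphi(\cdot,\lambda)\|_{(0,x)}^2
=\sum_jb_j^2\prod_{i\ne j}|1-\lambda/\lambda_i|^2$. In particular,
$\sum_jb_j^2=\|\varphi_0\|_{(0,x)}^2$. Since $\lambda_j\ge1$, we get \eqref{size}.
\end{proof}

Put $I_n=(2^{n-1},2^n]$. The following property of $\mu$ links the control problem
with series \eqref{series}.

\begin{definition}\label{sparse}
The measure $\mu$ is \emph{sparse} if there are $\varepsilon>0$,
$n_0\in\mathbb N$, and polynomials
\[
p_n(\lambda)=\prod_{i=1}^{d_n}\frac{\lambda-a_{n,i}}{2^n},\qquad
a_{n,i}\in\overline{I_n},\quad d_n\ge0,\quad n\ge n_0,
\]
such that
\begin{equation}\label{sp}
\sum_{n\ge n_0}2^{-n}d_n<\infty\qquad\text{and}\qquad
\int_{I_n}p_n^2\,d\mu\le e^{-\varepsilon2^n},\quad n\ge n_0.
\end{equation}
\end{definition}

Multiple zeros are allowed. We will use twice the following remark: if $a$ is the
point of $\overline{I_n}$ nearest to $z\in\mathbb C$, then
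$|\lambda-a|\le|\lambda-z|$ for $\lambda\in I_n$. Below, $s=2^n$, and all $o(s)$
terms are uniform in $\lambda\in I_n$.

By \eqref{sol}, a control $u$ steers $w^0$ to $0$ in time $T$ iff
\begin{equation}\label{mom}
\widehat{w^0}(\lambda)=F_u(\lambda):=\int_0^Te^{\lambda t}u(t)\,dt
\qquad\text{for $\mu$-a.e. }\lambda.
\end{equation}

\begin{theorem}\label{t1}
If a nonzero state is null-controllable in some time $T$, then $\mu$ is sparse.
\end{theorem}

\begin{proof}
By \eqref{mom}, there is an entire function $F=F_u\not\equiv0$ in $L^2(\mu)$. The
function $e^{-T\lambda}F(\lambda)$ is bounded for $\Re\lambda>0$. Its canonical
factorization (see \cite[Chap.~II]{Ga}) yields constants $t_0\le T$ and $C_1$ and a
nonnegative measure $\varkappa$ with $\int(1+y^2)^{-1}d\varkappa<\infty$ such that
\begin{equation}\label{fact}
\ln|F(\lambda)|=C_1+t_0\Re\lambda
+\sum_z\ln\left|\frac{\lambda-z}{\lambda+\bar z}\right|
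-\int_{\mathbb R}\frac{\Re\lambda\,d\varkappa(y)}{|\lambda-iy|^2},
\qquad\Re\lambda>0.
\end{equation}
Here $z$ runs over the zeros of $F$ in the right half-plane, counted with
multiplicity, and
\begin{equation}\label{bl}
\sum_z\frac{\Re z}{1+|z|^2}<\infty.
\end{equation}
We have $t_0>0$. Indeed, otherwise $F$ would be bounded in $\mathbb C$, and it tends
to $0$ along the negative axis. For $\lambda\in I_n$, the integral in \eqref{fact}
is $o(s)$ by dominated convergence.

Call a zero $z$ \emph{near} if $\Re z\ge s/4$ and $|z|\le2s$, and \emph{far}
otherwise. If $z$ is far and $\lambda\in I_n$, then $|\lambda-z|\ge(s+|z|)/12$, so
\[
\ln\left|\frac{\lambda+\bar z}{\lambda-z}\right|
=\frac12\ln\left(1+\frac{4\lambda\Re z}{|\lambda-z|^2}\right)
\le\frac{288\,s\Re z}{(s+|z|)^2}.
\]
By \eqref{bl} and dominated convergence, the far zeros contribute $o(s)$ to
\eqref{fact}.

Let $d_n$ be the number of near zeros. A near zero satisfies
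$\Re z/(1+|z|^2)\ge1/(20s)$, and a given zero is near for at most four values of
$n$. Hence $\sum2^{-n}d_n<\infty$, and in particular $d_n=o(s)$. Let $a_{n,i}$ be
the points of $\overline{I_n}$ nearest to the near zeros. Since
$|\lambda+\bar z|\le3s$ for these zeros, \eqref{fact} gives
\[
|F(\lambda)|\ge e^{t_0s/2-o(s)}\,3^{-d_n}|p_n(\lambda)|,\qquad\lambda\in I_n.
\]
As $F\in L^2(\mu)$, we obtain \eqref{sp} with $\varepsilon=t_0/2$ and a large $n_0$.
\end{proof}

In the next proof, a canonical product is damped by a product of functions of the
type $\sin y/y$. This is a classical device in the theory of the M\"untz and moment
problems (cf.\ \cite{LK,FR}).

\begin{theorem}\label{t2}
If $\mu$ is sparse, then system \eqref{eq}--\eqref{ic} is densely
null-controllable.
\end{theorem}

\begin{proof}
Consider the entire function $\omega(z)=(1-z)(1-e^{-4z})/(4z)$. We have
$\omega(0)=1$ and
\[
|\omega(iy)|^2=(1+y^2)\frac{\sin^22y}{4y^2}
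=\frac{\sin^2y}{y^2}\,(1+y^2)\cos^2y\le1,\qquad y\in\mathbb R.
\]
(For $|y|\ge1$ use the first expression, and for $|y|\le1$ use $|y|\le|\tan y|$.)
The function $\omega$ is bounded in the right half-plane, and $e^{4z}\omega(z)$ is
bounded in the left one. By the Phragm\'en--Lindel\"of principle,
$|\omega(z)|\le\max\{1,e^{-4\Re z}\}$.

Fix $T>0$ and $0<\theta<\min\{T/2,\varepsilon/8\}$. By \eqref{sp}, for all large
$n_1$ we have $4\sum_{n\ge n_1}\sum_i1/a_{n,i}\le\theta$. The product
\[
\Omega(\lambda)=\prod_{n\ge n_1}\prod_{i=1}^{d_n}\omega(\lambda/a_{n,i})
\]
is then an entire function with $|\Omega(\lambda)|\le\max\{1,e^{-\theta\Re\lambda}\}$,
and it has no zeros in $[1,2^{n_1-1})$. For $\lambda\in I_n$, $n\ge n_1$, we have
$|\omega(\lambda/a_{n,i})|\le|\lambda-a_{n,i}|/(4\lambda)$, whence
$|\Omega(\lambda)|\le|p_n(\lambda)|$. Therefore
\begin{equation}\label{Om}
\int\lambda e^{\varepsilon\lambda/2}\,\Omega(\lambda)^2\,d\mu(\lambda)<\infty.
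\end{equation}
Let $v\in C_0^\infty(\theta,2\theta)$. By the Paley--Wiener theorem,
$\Omega F_v=F_u$ for some $u\in C_0^\infty(0,2\theta)\subset C_0^\infty(0,T)$. By
\eqref{Om}, $\Omega F_v$ is the transform of a state in $\HH^1$. By \eqref{mom},
the control $u$ steers this state to $0$.

Suppose that $g\in\HH^{-1}$ annihilates all these states, for all large $n_1$. By
\eqref{Om} and the Cauchy--Schwarz inequality, the integral
$\int e^{t\lambda}\Omega(\lambda)\overline{\widehat g(\lambda)}\,d\mu(\lambda)$
converges absolutely and is holomorphic for $\Re t<\varepsilon/4$. It vanishes for
$t\in(\theta,2\theta)$, and hence on the imaginary axis. A finite measure with zero
Fourier transform is zero, so $\widehat g=0$ $\mu$-a.e.\ on $[1,2^{n_1-1})$. Letting
$n_1\to\infty$, we get $g=0$, which proves the density.
\end{proof}

The next two theorems compare $\mu$ with the spectra of the truncated problems.
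The first of them may be viewed as a quantitative form of the classical fact that
the eigenvalues of a truncated problem are separated by the support of $\mu$.

\begin{theorem}\label{t3}
If $\mu$ is sparse, then series \eqref{series} converges for some $\tau>0$.
\end{theorem}

\begin{proof}
Put $\tau=\varepsilon/32$ and $d=d_{n-1}+d_n+d_{n+1}$. It is enough to show that
$\nu_n(\tau)\le d+1$ for all large $n$. Put
$J=I_{n-1}\cup I_n\cup I_{n+1}=(s/4,2s]$ and
\[
p(\lambda)=\prod_{l=n-1}^{n+1}\prod_{i=1}^{d_l}\frac{\lambda-a_{l,i}}{2s}.
\]
Every factor has modulus at most $1$ on $J$ and at least $1$ on the circle
$|\lambda|=4s$. In particular, $|p|\le|p_l|$ on $I_l$ for $|l-n|\le1$. Hence
\begin{equation}\label{pJ}
\int_Jp^2\,d\mu\le3e^{-\varepsilon s/2}.
\end{equation}

Suppose that $x\ge1$, $S(x,s)\le\tau s$, and at least $d+2$ of the eigenvalues
$\lambda_j(x)$ lie in $I_n$. Consider linear combinations $f$ of the corresponding
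eigenfunctions, extended by zero beyond $x$. Impose $d+1$ linear conditions:
$(kf')(x^-)=0$, and the entire function $\widehat f$ is divisible by $p$. They have
a solution with $\|f\|=1$.

Both $f$ and $kf'$ vanish at $x$, so $f$ belongs to the domain of $A$. The
eigenfunctions are orthogonal and their eigenvalues lie in $(s/2,s]$. Therefore
$\|(A-3s/4)f\|\le s/4$. Outside $J$ we have $|\lambda-3s/4|\ge s/2$, and so
\begin{equation}\label{mass}
\int_J|\widehat f|^2\,d\mu\ge\frac34.
\end{equation}
On the other hand, \eqref{size} and \eqref{conc} give
$|\widehat f(\lambda)|\le C_0e^{4\tau s}$ for $|\lambda|=4s$. The maximum principle
for $\widehat f/p$ yields $|\widehat f|\le C_0e^{4\tau s}|p|$ on $J$. By
\eqref{pJ}, the integral in \eqref{mass} is at most $3C_0^2e^{-\varepsilon s/4}$.
This bound does not depend on $x$, and it contradicts \eqref{mass} for large $n$.
\end{proof}

\begin{theorem}\label{t4}
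If series \eqref{series} converges for some $\tau>0$, then $\mu$ is sparse.
\end{theorem}

\begin{proof}
First, let $\varphi_0\in\HH^0$. By Lemma \ref{green},
\[
\iint\lambda^{-1}\varphi(x,\lambda)^2\,d\mu(\lambda)\,\rho(x)\,dx
=\int_0^\infty\varphi_0\psi\rho\,dx<\infty.
\]
Hence $A^{-1/2}$ is a Hilbert--Schmidt operator, and $\mu$ is carried by a sequence
of eigenvalues with summable reciprocals. Taking these eigenvalues as the points
$a_{n,i}$, we get \eqref{sp}.

Now let $\varphi_0\notin\HH^0$, so that $S(x,s)\to\infty$ as $x\to\infty$. Put
$\eta=\tau/8$. By Lemma \ref{gauge}, for every large $n$ there is $x=x_n\ge1$ with
\begin{equation}\label{cut}
S(x,s)=\eta s.
\end{equation}
Monotonicity in $s$ and \eqref{conc} give $S(x,2^l)\le\tau2^l$ for all $l\ge n-3$.
Thus, writing $\lambda_j=\lambda_j(x)$, we have
\begin{equation}\label{cnt}
\#\{j\mid\lambda_j\in I_l\}\le\nu_l(\tau),\qquad l\ge n-3.
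\end{equation}
For $\lambda\in I_n$, we estimate the product
\[
\frac{|\Pi_x(\lambda)|}{\Pi_x(-s)}=\prod_j\frac{|\lambda_j-\lambda|}{\lambda_j+s}
\]
from below by dividing its factors into three groups.

If $\lambda_j\le s/16$, the factor is at least $7/17>1/4$. By \eqref{Ssum} and
\eqref{cut}, there are at most $\eta s/\ln16$ such factors. Their product is at
least $e^{-\eta s/2}$.

If $\lambda_j>2s$, the factor is at least
$(\lambda_j-s)/(\lambda_j+s)\ge e^{-4s/\lambda_j}$. By \eqref{cnt}, the product of
these factors is at least
$\exp\big(-8s\sum_{l\ge n+2}2^{-l}\nu_l(\tau)\big)=e^{-o(s)}$.

Let $d_n$ be the number of the remaining eigenvalues, $s/16<\lambda_j\le2s$, and
let $a_{n,i}$ be the points of $\overline{I_n}$ nearest to them. By \eqref{cnt},
$d_n\le\sum_{l=n-3}^{n+1}\nu_l(\tau)$. Hence $\sum2^{-n}d_n<\infty$, and the
product of the corresponding factors is at least
$3^{-d_n}|p_n(\lambda)|=e^{-o(s)}|p_n(\lambda)|$.

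Combining the three estimates with \eqref{key} and \eqref{cut}, we obtain
\[
\int_{I_n}p_n^2\,d\mu
\le\frac{e^{\eta s+o(s)}}{\Pi_x(-s)^2}\int_{I_n}\Pi_x^2\,d\mu
\le\frac{s\,e^{\eta s+o(s)}}{\Pi_x(-s)^2\|\varphi_0\|_{(0,x)}^2}
=\frac{s\,e^{\eta s+o(s)}}{C_0^2e^{2S(x,s)}}=e^{-\eta s+o(s)}.
\]
Thus \eqref{sp} holds with $\varepsilon=\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assertion (i) follows from Theorems \ref{t1} and \ref{t3}. Assertion (ii) follows
from Theorems \ref{t4} and \ref{t2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{appr}]
By linearity, we may take $w^0=0$. Let $g\in\HH^{-1}$ annihilate all the end
states. Since $\int\lambda^{-1}d\mu<\infty$, the integral
$\int e^{-\lambda t}\overline{\widehat g(\lambda)}\,d\mu(\lambda)$ converges
absolutely and is holomorphic for $\Re t>0$. By \eqref{sol}, it vanishes on
$(0,T)$, and hence on the line $\Re t=1$. Therefore the finite measure
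$e^{-\lambda}\overline{\widehat g}\,d\mu$ is zero, and $g=0$.
\end{proof}

\section{Otelbaev's function and the integral test}\label{s4}

Here we express $N$ and $S$ through $m$. Estimates of the Green function and of the
number of eigenvalues by averages like \eqref{m} are due to Otelbaev \cite{Ot};
see \cite{CS,FN} for later versions. Recovering solutions from the diagonal of the
Green function is an idea of Davies and Harrell \cite{DH}. We need bounds uniform
in the truncation point, so the proofs are included. Put
\[
\Gamma(x)=\int_0^xm(y)\,dy,\qquad\beta(x)=x+\sqrt{\Gamma(x)},\qquad
M(x,t)=\mes\{y\in(0,x)\mid m(y)\le t\}.
\]
The function $d=1/m$ is determined by $d\int_{x-d}^{x+d}Q\,dy=1$. Comparing nested
intervals, we see that $|d(x)-d(y)|\le|x-y|$. The notation $f\asymp g$ means
$cg\le f\le Cg$.

Let the assumptions of Theorem \ref{explicit} hold. The Sobolev inequality on unit
intervals gives $\int\gamma_+|f|^2\le\epsilon\int|f'|^2+C_\epsilon\int|f|^2$ for
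$f\in\mathcal C$ and any $\epsilon>0$. So $\fa$ is bounded below on $\mathcal C$.
Since the deficiency indices are finite, $A$ is bounded below too. We subtract a
large constant from $\gamma$, keeping $Q$ and $m$ unchanged. Then \eqref{norm}
holds and
\begin{equation}\label{forms}
\fa[f]\asymp\fb[f]:=\int_0^\infty\left(|f'|^2+Q|f|^2\right)dx,\qquad
f\in\mathcal C.
\end{equation}

\begin{lemma}\label{otel}
There are constants $B\ge1$ and $C>0$ such that, for all $x\ge1$ and $t\ge1$,
\begin{gather}
tM(x,t)\le N(x,B^2t^2),\qquad N(x,t^2)\le BtM(x,Bt),\label{NM}\\
S(x,t^2)\le C\big(\Gamma(x)+xt\big),\qquad
\Gamma(x-1)+(x-1)t\le C\big(1+S(x,t^2)\big).\label{SG}
\end{gather}
\end{lemma}

\begin{proof}
Let $J$ be an interval of length $h$ with $h\int_JQ\ge1$. Averaging the inequality
$|f(z)|^2\le2|f(y)|^2+2h\int_J|f'|^2$ over $y\in J$ with the weight $Q$, we get
\begin{equation}\label{sob}
\sup_J|f|^2\le2h\int_J\left(|f'|^2+Q|f|^2\right)dy.
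\end{equation}

Let us prove \eqref{NM}. Divide $[0,x]$ into equal cells of length
$h\in[1/(2t),1/t]$. At least $tM(x,t)$ cells contain a point $y$ with $m(y)\le t$.
Such a cell $J$ lies in $[y-d(y),y+d(y)]$, so $\int_JQ\le t$. The tent function $f$
of height $1$ over $J$ satisfies $\fb[f]\le9t$ and $\int|f|^2\ge1/(6t)$. These
functions have disjoint supports up to endpoints, so \eqref{forms} and the min-max
principle give the first inequality.

Next, divide $[0,x]$ into equal cells of length $h\in[\kappa/(2t),\kappa/t]$, where
$0<\kappa\le1$. Call a cell $J$ light if $h\int_JQ<1$. If $f$ vanishes at the
midpoints of the light cells, then
$\int_J|f|^2\le2h^2\int_J(|f'|^2+Q|f|^2)$ on every cell. For the light cells this is
Poincar\'e's inequality, and for the others it follows from \eqref{sob}. We fix
$\kappa$ so small that this implies $\fa[f]\ge2t^2\|f\|^2$ for all such
$f\in\mathcal C$ supported in $[0,x]$. Then $N(x,t^2)$ does not exceed the number of
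light cells. On the middle half of a light cell we have $d>h/4$, so
$m<8t/\kappa$. Hence there are at most $(4t/\kappa)M(x,8t/\kappa)$ light cells.
This proves \eqref{NM}.

Now we estimate $S(x,0)$. By \eqref{wr}, $\psi>0$, and the Cauchy--Schwarz
inequality,
\begin{equation}\label{cs}
c\le\left(\int_y^{y+1}\sqrt{\rho/k}\,dz\right)^2
\le\|\varphi_0\|_{(y,y+1)}^2\,\frac{\psi(y)}{\varphi_0(y)},\qquad y\ge0.
\end{equation}
Since $\psi/\varphi_0$ decreases, $\varphi_0\notin\HH^0$. So the limit point case
holds, and (C) and Lemma \ref{green} give
$G(y,y)=\sup\{|f(y)|^2/\fa[f]\mid f\in\mathcal C,\ f\ne0\}$. Applying \eqref{sob} to
the even extension of $f$ on $J=[y-d(y),y+d(y)]$, we get
$|f(y)|^2\le8d(y)\fb[f]$. The tent function of height $1$ over $J$, restricted to
the half-axis, has $\fb[f]\le3/d(y)$. Thus $G(y,y)\asymp d(y)$, and
\[
\left(\ln\frac{\varphi_0}\psi\right)'(y)=\frac1{k(y)G(y,y)}\asymp m(y).
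\]
Together with \eqref{key} and \eqref{cs} for $y=x-1$, and since $\Gamma(x)\ge1$,
this yields
\begin{equation}\label{S0}
c\,\Gamma(x-1)-C\le S(x,0)\le C\,\Gamma(x),\qquad x\ge1.
\end{equation}

By \eqref{NM}, $N(x,t^2)\le Bxt$, so $\lambda_j(x)\ge j^2/(Bx)^2$. Hence
$\sum_j\ln(1+t^2/\lambda_j(x))\le\pi Bxt$. With \eqref{Ssum} and \eqref{S0}, this
gives the first inequality in \eqref{SG}. Finally, by \eqref{NM} and \eqref{conc},
\[
(x-1)t\le\Gamma(x-1)+tM(x,t)\le\Gamma(x-1)+B^2S(x,t^2)/\ln2.
\]
Using \eqref{S0} again, we obtain the second inequality in \eqref{SG}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Put $E(t)=\mes\{y>0\mid m(y)\le t,\ \beta(y)\le t\}$ and $t_n=2^{n/2}$. The function
$E$ is nondecreasing, $E(t)\le t$, and
\[
\int_0^\infty\frac{dy}{\max\{m(y),\beta(y)\}}=\int_1^\infty\frac{E(t)}{t^2}\,dt.
\]
Hence, for any fixed $a>0$, the integral in \eqref{test} is finite iff
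\begin{equation}\label{E}
\sum_nE(at_n)/t_n<\infty.
\end{equation}
By Theorem \ref{main}, we must show that this happens iff series \eqref{series}
converges for some $\tau$.

Let the integral be finite. If $x\ge1$ and $S(x,2^n)\le2^n$, then \eqref{SG} gives
$\beta(x-1)\le at_n$ with a constant $a\ge B$. By \eqref{NM},
\[
N(x,2^n)\le Bt_nM(x,Bt_n)\le Bt_n\big(1+E(at_n)\big).
\]
So $2^{-n}\nu_n(1)\le B(1+E(at_n))/t_n$, and \eqref{series} converges for $\tau=1$.

Conversely, let \eqref{series} converge for some $\tau$. By \eqref{SG}, there is
$a\in(0,1]$ such that $S(x,t^2)\le\tau t^2$ whenever $x\ge1$ and $\beta(x)\le at$.
For large $n$, put $t=t_n$ and define $x\ge1$ by $\beta(x)=at$. Then
$S(x,2^l)\le\tau2^l$ for all $l\ge n$. Fix an integer $p$ with $2^p\ge4B^4$. Using
both inequalities in \eqref{NM}, we get
\begin{align*}
\sum_{l=n+1}^{n+p}\nu_l(\tau)&\ge N(x,4B^4t^2)-N(x,t^2)\\
&\ge2BtM(x,2Bt)-BtM(x,Bt)\ge tM(x,Bt)\ge tE(at).
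\end{align*}
Dividing by $2^n=t^2$ and summing over $n$, we obtain \eqref{E}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{simple}]
(i) For $X\ge1$, put $P=\big(X^{-1}\int_0^{2X}Q\,dy\big)^{1/2}\ge1$. If
$m(y)>t\ge1$, then $\int_{y-1/t}^{y+1/t}Q>t$. By Chebyshev's inequality and
Fubini's theorem,
\[
\mes\{y\in(0,X)\mid m(y)>t\}\le\frac2{t^2}\int_{-1}^{X+1}Q\,dy\le\frac{4XP^2}{t^2}.
\]
Integrating over $t>P$, we get $\Gamma(X)\le5XP$. Hence
$\int_{X/2}^X(m+\beta)\,dy\le CX(X+P)$, and the Cauchy--Schwarz inequality gives
\[
\int_{X/2}^X\frac{dy}{m+\beta}\ge c\min\left\{1,\frac XP\right\}.
\]
Moreover, $\int_{2X}^{4X}\big(\frac1x\int_0^xQ\,dy\big)^{-1/2}dx\le4X/P$. So the sum
of $X/P$ over $X=1,2,4,\dots$ diverges. The sum of $\min\{1,X/P\}$ then diverges
too, and \eqref{test} holds.

(ii) Let $J=[x-d(x)/2,x+d(x)/2]$. H\"older's inequality gives
\[
d(x)\le\left(\int_JQ\,dy\right)^{1/3}\left(\int_JQ^{-1/2}dy\right)^{2/3},
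\qquad\text{whence}\quad d(x)\le\frac1{d(x)}\int_JQ^{-1/2}dy.
\]
For $y\in J$, the Lipschitz property of $d$ implies $|x-y|\le d(y)$ and
$1/d(x)\le3/(2d(y))$. By Fubini's theorem,
$\int_{\mathbb R}d(x)\,dx\le3\int_{\mathbb R}Q^{-1/2}dy<\infty$. So \eqref{test}
fails.

If $\gamma_-$ is nondecreasing, then $\frac1x\int_0^xQ\,dy\le Q(x)$, and the last
assertion follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{liouv}]
The Liouville transformation $f\mapsto(\sqrt[4]{\rho k}\,f)\circ\sigma^{-1}$ (the
operator $\mathbf S^{-1}$ of \cite{FKh}) is unitary from $\HH^0$ onto
$L^2(0,+\infty)$ and turns $\ell$ into $-d^2/dy^2+r$. Since $(\rho k)'(0)=0$, it
preserves condition \eqref{bc} up to a constant factor in $u$. It remains to apply
Theorem \ref{explicit} and Corollary \ref{simple} to the coefficients $(1,1,-r)$.
\end{proof}

\section{Examples}\label{s5}

\begin{example}
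Let $\rho$ and $k$ be measurable functions lying between two positive constants,
and let
\[
\gamma(x)=-x^2\ln^a(2+x),\qquad a\ge0.
\]
By Corollary \ref{simple}, the system is rigid for $a\le2$ and densely
null-controllable for $a>2$. The case $\rho=k=1$, $a=0$ is the real quadratic
potential of \cite{DE}.
\end{example}

\begin{example}
Let $\rho=k=1$ and $U=\bigcup_{n\ge1}[2^n,2^n+n]$. Put $\gamma=0$ on $U$ and
$\gamma(x)=-x^4$ outside $U$. The operator $A$ (without normalization \eqref{norm})
is nonnegative, and its potential vanishes on arbitrarily long intervals. So its
spectrum is $[0,+\infty)$, exactly as for the rigid system with $\gamma=0$.

If $x\ge2$ and $\operatorname{dist}(x,U)\ge1$, then $m(x)\ge(x-1)^2$. The remaining
points $x\ge2$ contribute at most $\sum_n(n+2)/(2^n-1)$ to the integral in
\eqref{test}. Thus the integral converges, and the system is densely
null-controllable.

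Not every state is null-controllable here. If $\widehat{w^0}$ vanishes on $[0,1]$,
then the entire function in \eqref{mom} vanishes identically, and so $w^0=0$. Hence
density in Theorems \ref{main} and \ref{explicit} cannot be replaced by
null-controllability of all states.
\end{example}

\begin{example}
The last term of the denominator in \eqref{test} cannot be omitted. Let $\rho=k=1$
and $a>0$. Put $\gamma=-n^{2a+4}$ on the interval $[n,n+n^{-2}]$, $n\ge2$, and
$\gamma=0$ outside the union $U$ of these intervals. Note that $U$ has finite
measure. By \eqref{m}, $m\ge n^{a+2}$ on $[n,n+n^{-2}]$, and
\[
m(x)\le\min\left\{Cn^{a+2},\ \max\{\sqrt2,1/\operatorname{dist}(x,U)\}\right\},
\qquad x\in[n,n+1].
\]
Hence $\int_n^{n+1}m\,dx\asymp n^a$, and $\Gamma(x)\asymp x^{a+1}$ for $x\ge1$.
Besides, $m\le4$ on $[n+1/2,n+3/4]$. So \eqref{test} is equivalent to
$\sum_n(n+n^{(a+1)/2})^{-1}=\infty$. The system is rigid for $a\le1$ and densely
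null-controllable for $a>1$, although $\int_0^\infty(x+m)^{-1}dx=\infty$ for all
$a$.
\end{example}

\begin{example}
Let $\rho$, $k$, $\gamma$ be arbitrary $1$-periodic functions satisfying
\eqref{coef}. They may be unbounded or degenerate, so we apply Theorem \ref{main}
directly. The form $\fa$ is bounded below on one period, and hence on $\mathcal C$.
Thus we may assume \eqref{norm}.

Gronwall's inequality for the vector $(\sqrt s\,\varphi,k\varphi')(\cdot,-s)$,
together with \eqref{size}, gives $S(x,s)\le Cx\sqrt s$ for $x,s\ge1$. Let $N_D$ and
$N_N$ be the Dirichlet and Neumann eigenvalue counting functions of $\ell$ on
$(0,1)$. Both are asymptotic to $\pi^{-1}\sqrt s\int_0^1\sqrt{\rho/k}\,dy$ as
$s\to\infty$ (see \cite[Chap.~4]{Ze}). For integer $x$ and large $s$, bracketing
gives
\[
N(x,s)-N(x,s/2)\ge x\big(N_D(s)-N_N(s/2)\big)\ge cx\sqrt s.
\]
Taking $x=\lfloor\tau\sqrt s/C\rfloor$, we see that
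$\liminf_{n\to\infty}2^{-n}\nu_n(\tau)>0$ for every $\tau>0$. Thus every system with
periodic coefficients satisfying \eqref{coef} is rigid.
\end{example}

\end{document}
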